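\documentclass[aps,pre,onecolumn,nofootinbib]{revtex4}
\usepackage{amssymb,amsfonts,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\pf}{\noindent{\it Proof. }}
\newcommand{\epf}{\hfill$\square$\medskip}
\newcommand{\sech}{\operatorname{sech}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{Noise driven universal approximation in a strongly coupled Wilson-Cowan chain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

{\bf Populations of neurons are finite, and so their activity fluctuates. Near a stable equilibrium the fluctuations can organize into weak oscillations, the quasi-cycles \cite{mckane}, which a directed chain of excitatory and inhibitory populations magnifies exponentially \cite{fanelli}. The output frequency depends on the volumes of the nodes, and it has been suggested that such a chain could detect and encode signals. One would like to know which operations it can actually perform. Here we prove that the chain is a universal approximator for couplings in an explicit range, where a node both resonates and amplifies constant inputs. All nodes share the same synaptic parameters, and each passes a single number to the next. We choose only their number, their volumes, and the site and strength of the stimulus. For a large reference volume $V$, a chain of $O(\log V)$ nodes then reproduces in real time any odd causal response with fading memory to bounded Lipschitz stimuli, provided the amplitude of the response is below a fixed constant. Both the error and the probability of exceeding it can be made arbitrarily small. Without a stimulus, the chain imitates any continuous, sign-symmetric stationary signal within the same amplitude bound. Demographic noise is indispensable: the deterministic rate equations cannot approximate even a threshold detector, whatever the length of the chain and the volumes of its nodes.}

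\medskip

Fanelli, Ginelli, Livi, Zagli and Zankoc \cite{fanelli} arranged stochastic Wilson-Cowan units \cite{wc} along a directed line. Within the linear noise approximation they found that quasi-cycles grow exponentially from node to node, and that modulating the volumes moves the spectral peak along a frequency comb. The effect is related to the noise sustained structures of open flows \cite{deissler} and to non-normal amplification \cite{biancalani}. Later work treated other architectures and additional species \cite{nicoletti,dipatti}. We keep the model of \cite{fanelli}, and work with the exact nonlinear birth and death process.

Node $i=1,\dots,\Omega$ has volume $V_i=\gamma_iV$, with $\gamma_1=1$. It hosts excitatory and inhibitory agents $X_i,Y_i$, with concentrations $x_i=n_{X_i}/V_i$ and $y_i=n_{Y_i}/V_i$. In the time $\tau$ of \cite{fanelli}, the reactions and their total rates are
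\[
\emptyset\xrightarrow{Vf(s_{x_i})}X_i,\qquad X_i\xrightarrow{Vx_i}\emptyset,\qquad
\emptyset\xrightarrow{Vf(s_{y_i})}Y_i,\qquad Y_i\xrightarrow{Vy_i}\emptyset ,
\]
where $f(s)=1/(1+e^{-s})$. Writing $u_i=x_i-y_i$,
\[
s_{x_i}=-r\left(y_i-\tfrac12\right)+D(v_i-u_i),\qquad
s_{y_i}=r\left(x_i-\tfrac12\right)+D(v_i-u_i).
\]
The input of node $i$ is $v_i=u_{i-1}$, and the terms in $D$ are absent on the first node. A stimulus $I(\tau)$ of strength $\eta$ may hit one node $j\ge2$, in which case $v_j=u_{j-1}+\eta I$. The output of the chain is $u_\Omega$.

We assume that the chain has been running since the remote past. To construct this process, propose births at rate $V$, accept them with probability $f$, and give each agent an exponential lifetime of mean $\gamma_i$. Accepting all births gives a dominating system with Poisson counts of mean $V_i$. That system is empty at arbitrarily early times, so the process is uniquely defined for all $\tau\in\mathbb R$. It is stationary upstream of the stimulus.

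Set $w=x+y-1$ and $z=(u,w)$. The rate equations of a node with relative volume $\gamma$ and input $v$ are
\begin{equation}\label{rate}
\gamma\,\dot z=-z+\Phi(z,v),\qquad
\Phi=\frac{(-\sinh\beta,\ \sinh\alpha)}{\cosh\alpha+\cosh\beta},\qquad
\alpha=\left(\frac r2-D\right)u+Dv,\quad \beta=\frac{rw}{2}.
\end{equation}
The volume thus acts as a time constant, and small nodes are fast. Linearizing at the fixed point $z=0$ gives the transfer function $G(\gamma s)$ from $v$ to $u$, where
\[
G(s)=-\frac{\kappa}{(1+s)^2+\omega_1^2},\qquad \kappa=\frac{rD}{8},\qquad \omega_1^2=\frac r8\left(\frac r2-D\right).
\]
Throughout the paper $r$ and $D$ are fixed positive numbers with
\begin{equation}\label{range}
\frac r4+\frac4r<D<\frac r2-\frac8r .
\end{equation}
For $r=50$ this means $12.58<D<24.84$. The left inequality says that the static gain $G_0=G(0)=-\lambda$ has modulus $\lambda>1$. The right one says that $\omega_1>1$. Hence
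\[
|G(i\nu)|^2=\frac{\kappa^2}{(\nu^2-\nu_*^2)^2+4\omega_1^2},\qquad \nu_*=\sqrt{\omega_1^2-1},
\]
peaks at a nonzero frequency, with gain $g=\kappa/(2\omega_1)>\lambda$. Without noise and stimulus, the fixed point of the chain is globally attracting for every choice of volumes (Appendix \ref{node}).

We now describe the tasks. Let $\mathcal I$ be the set of stimuli with $|I|\le1$ and Lipschitz constant at most $1$. A {\it response} is a map $I\mapsto\mathcal F[I]$ that commutes with time shifts, and such that $\mathcal F[I](0)$ depends only on $I|_{(-\infty,0]}$, continuously for locally uniform convergence. On $\mathcal I$ this is the fading memory condition of Boyd and Chua \cite{boyd}. Delays, convolutions, products of delayed values and continuous thresholds are examples. A response is odd if $\mathcal F[-I]=-\mathcal F[I]$.

A {\it design} is a family of chains, one for each large $V$, with relative volumes
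\[
\big(1,\underbrace{\gamma_*,\dots,\gamma_*}_{n_V},\gamma^{(1)},\dots,\gamma^{(J)}\big),\qquad n_V=(1+o(1))\frac{\log V}{2\log g}.
\]
Only the number $n_V$ depends on $V$. The constant $a_0>0$ in the following statements depends only on $r$ and $D$.

\begin{theorem}\label{main}
Assume (\ref{range}). Let $\mathcal F$ be an odd response with $|\mathcal F|\le a_0$, and let $\varepsilon>0$. There are a design, a stimulated node among its last $J$ nodes, and a strength $\eta\in(0,\varepsilon)$ independent of $V$, such that for every $\Theta>0$
\[
\limsup_{V\to\infty}\ \sup_{I\in\mathcal I}\ \mathbb P\Big(\sup_{|\tau|\le\Theta}\big|u_\Omega(\tau)-\mathcal F[I](\tau)\big|\ge\varepsilon\Big)\le\varepsilon .
\]
\end{theorem}

The approximation holds on single realizations, with no latency and no decoding of the output. Oddness reflects the symmetry of (\ref{rate}). For nonnegative stimuli it only requires $\mathcal F[0]=0$, since such a response extends to an odd one by Tietze's theorem and antisymmetrization. The chain is also a universal generator.

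\begin{theorem}\label{gen}
Assume (\ref{range}). Let $\Xi$ be a stationary process with continuous paths, with $|\Xi|\le a_0$, and with the same law as $-\Xi$. Take $\varepsilon>0$ and finitely many bounded functionals $\mathcal O$ of a path, Lipschitz for the supremum norm on a bounded time window. There is a design whose unstimulated output satisfies
\[
\limsup_{V\to\infty}|\mathbb E\,\mathcal O(u_\Omega)-\mathbb E\,\mathcal O(\Xi)|<\varepsilon
\]
for each of these functionals.
\end{theorem}

This bears on the problem of telling quasi-cycles from limit cycles in data \cite{pineda}. Within this class of signals, quasi-cycles around a globally stable equilibrium can match the finite-time statistics of any periodic or chaotic source. Our last statement shows that Theorem \ref{main} depends on the noise, although the noise injected at each node vanishes as $V^{-1/2}$.

\begin{theorem}\label{no}
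Assume (\ref{range}), and consider the threshold detector
\[
\mathcal F[I]=a_0\,{\rm sign}(I)\max(2|I|-1,0).
\]
Choose any length, volumes, stimulated node and strength $\eta\ge0$, and solve the rate equations starting from the fixed point at $\tau=0$. Then the supremum of $|u_\Omega(\tau)-\mathcal F[I](\tau)|$, over $\tau\ge0$ and over stimuli $I\in\mathcal I$ that vanish for $\tau\le0$, is at least $a_0/9$.
\end{theorem}

The proofs are given in the Appendices. The construction has four stages.

(i) The first $n_V$ nodes turn demographic noise into a wave that satisfies $v(\tau+T)=-v(\tau)$ exactly in the limit $V\to\infty$. Its amplitude is random. Further nodes, with gain slightly above one, drive the amplitude to a deterministic value.

(ii) The nonlinearity creates harmonics, and suitable volumes assign them arbitrary amplitudes and phases. The resulting waveform stores the program.

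(iii) The stimulus is added to this waveform. Fast components of the waveform open and close the links further downstream. The linearized chain then acts as a shift register and forms weighted sums of past values of the stimulus.

(iv) These sums pass in rapid succession through the sigmoid of one node, which averages the results. That node plays the role of a whole hidden layer.

Several ideas in this scheme have earlier sources. Changing an effective gain by a fast oscillation is the dither technique \cite{zames}, and the register is a version of the bucket brigade \cite{sangster}. Oscillatory forcing was used to program connections in \cite{hoppensteadt}. One node emulates many by time multiplexing in \cite{appeltant,stelzer}, with an externally supplied modulation and delay lines. The final density argument is that of \cite{leshno}. Other computational benefits of noise are discussed in \cite{maassnoise,zhao}.

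The closest approximation theorems go back to Boyd and Chua \cite{boyd}. They cover reservoirs \cite{maass,grigoryeva,li}, deep narrow recurrent networks \cite{song}, state space models \cite{wang} and layered oscillators \cite{lanthaler}. These results use several channels, with adjustable weights or an adjustable readout. In Theorem \ref{main} the links are scalar, the synaptic weights are fixed, there are no adjustable biases, and the chain produces its own clock and modulation.

As a final point, we state the limits of the result. The constant $a_0$ is small, although it depends on neither the task nor the accuracy. We give no useful bounds on $J$, on the ratios of the volumes, or on the required $V$. Moreover, (\ref{range}) is only part of the amplification domain of \cite{fanelli}, and it excludes the pair $r=50$, $D=10$ used in the simulations there. The lower bound in (\ref{range}) does mark a real change. Below it, no choice of volumes linearly amplifies two sufficiently distant frequencies at once (Appendix \ref{comb}). We do not know whether a nonlinear mechanism restores universality in that regime.

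In conclusion, in the range (\ref{range}) the volumes of the nodes suffice to program every odd fading memory response of small amplitude. The demographic noise that seeds the quasi-cycles supplies the clock on which the program runs.

\appendix

\section{On the response of a single node.}\label{node}

We write $\|\cdot\|$ for the supremum norm on $\mathbb R$. Constants $C$ may change from line to line. Decompose $\Phi(z,v)=Az+Bv+\mathcal N(z,v)$, with
\[
A=\begin{pmatrix}0&-r/4\\ (r-2D)/4&0\end{pmatrix},\qquad B=\begin{pmatrix}0\\ D/2\end{pmatrix},\qquad A^2=-\omega_1^2 .
\]
Then $G(s)=e_1^T(s+1-A)^{-1}B$. The map $\Phi$ is odd, globally Lipschitz, and takes values in the square $[-1,1]^2$. Moreover $|\mathcal N|\le C(|z|+|v|)^3$ everywhere.

\subsection{Global stability and small signals.}

Put $v=0$ in $\alpha$, and let $H=r(\cosh\alpha-1)+(r-2D)(\cosh\beta-1)$. Direct computation gives $\nabla H\cdot\Phi(z,0)=0$ and $z\cdot\nabla H\ge2H$. On the square, $H$ is comparable to $|z|^2$. If $z$ stays in the square and solves $\gamma\dot z=-z+\Phi(z,0)+e(\tau)$, then $\gamma\frac{d}{d\tau}\sqrt H\le-\sqrt H+C|e|$. For a solution on $\mathbb R$ this yields
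\begin{equation}\label{iss}
|z(\tau)|\le C\int_0^\infty e^{-s}\,|e(\tau-\gamma s)|\,ds .
\end{equation}
The same argument works on the first node, where $D=0$, and on any bounded set. Applied node by node, the differential inequality proves global attraction of the fixed point.

Let $L_\gamma$ be the causal filter with transfer function $G(\gamma s)$.

\begin{lemma}\label{small}
There is $\rho>0$ such that, for all $\gamma>0$ and all continuous $v$ with $\|v\|\le\rho$, equation (\ref{rate}) has exactly one bounded solution on $\mathbb R$. Its first component $F_\gamma v$ is odd and analytic in $v$, and commutes with time shifts. On $\|v\|\le\delta\le\rho$, the map $F_\gamma-L_\gamma$ is bounded by $C\delta^3$ and has Lipschitz constant $C\delta^2$, uniformly in $\gamma$.
\end{lemma}

\pf A bounded solution is an exponential average of $\Phi$, so it lies in the square. By (\ref{iss}), $\|z\|\le C\|v\|$. Bounded solutions are exactly the solutions of
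\begin{equation}\label{fix}
z(\tau)=\int_0^\infty e^{(A-1)s}\,[Bv+\mathcal N(z,v)](\tau-\gamma s)\,ds .
\end{equation}
For small $\rho$, the right side is a contraction of a small ball, uniformly in $\gamma$, and is analytic in $(z,v)$. The estimates hold because $\mathcal N$ vanishes to third order. The symmetries follow from uniqueness. \epf

\begin{lemma}\label{fast}
Consider continuous functions $v(\tau,\theta)$, $2\pi$-periodic in $\theta$, bounded by $\rho$, and with a common modulus of continuity in $\tau$. Let $z_*(\tau)$ be the small solution of $z=\langle\Phi(z,v(\tau,\cdot))\rangle$, where $\langle\cdot\rangle$ is the average over $\theta$. If $\gamma\to0$ and $\gamma\varpi\to\infty$, the bounded solution with input $v(\tau,\varpi\tau)$ tends to $z_*$, uniformly in $\tau$ and $v$.
\end{lemma}

\pf Insert $z_*$ in the right side of (\ref{fix}). Freezing the slow argument at $\tau$ costs $o(1)$ as $\gamma\to0$. The mean of the bracket then returns $z_*(\tau)$. Its oscillating part contributes $O(1/(\gamma\varpi))$, by integration by parts. So $z_*$ is an approximate fixed point of a uniform contraction. \epf

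A {\it cascade} is a finite string of nodes. We only apply cascades to families of signals for which all node inputs stay in a ball of radius smaller than $\rho$. By Lemma \ref{small}, a cascade is Lipschitz near such a family. Approximations can therefore be composed: one first chooses the downstream cascade, and then makes the upstream error small enough. We use this without further mention. Note also that all outputs of a node with given $\gamma$ are $2/\gamma$-Lipschitz.

\subsection{The cubic correction to the gain.}

Let $v=\re(ae^{i\omega\tau})$, $\nu=\gamma\omega$ and $\zeta=1+i\nu$. The first harmonic of $F_\gamma v$ has complex amplitude $G(i\nu)a\,[1+c(\nu)|a|^2+O(|a|^4)]$. We claim that
\begin{equation}\label{sign}
\re c(\nu)<0\qquad\text{for }\nu\ge\nu_*\text{ and for }\nu=0 .
\end{equation}
Hats denote first harmonics. Since $f(s)=\frac12+\frac s4-\frac{s^3}{48}+\dots$, to cubic order the slope $\frac14$ is divided by $1+\epsilon_{x,y}$, where $\epsilon_{x,y}=|\hat s_{x,y}|^2/16$. With $P_{x,y}=4\zeta(1+\epsilon_{x,y})$, we obtain
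\[
(P_x+D)\hat x+(r-D)\hat y=Da,\qquad -(r-D)\hat x+(P_y-D)\hat y=Da .
\]
The solution is
\[
(\hat x,\hat y)=\frac{Da\,(P_y-r,\ P_x+r)}{P_xP_y+D(P_y-P_x)+16\omega_1^2}.
\]
To leading order, $\epsilon_{x,y}=C_\nu|a|^2|\zeta\mp r/4|^2$ with $C_\nu>0$. Expanding $\hat x-\hat y$ gives
\[
c(\nu)=-2C_\nu\left[\zeta+\frac{\zeta^2(|\zeta|^2+r^2/16)+\kappa\zeta}{\zeta^2+\omega_1^2}\right].
\]
Now $\re\zeta=1$ and $\re[\zeta(\bar\zeta^2+\omega_1^2)]=|\zeta|^2+\omega_1^2$. Also
\[
\re[\zeta^2(\bar\zeta^2+\omega_1^2)]=|\zeta|^2(|\zeta|^2-\omega_1^2)+2\omega_1^2,
\]
which is positive if $|\zeta|\ge\omega_1$ or $\zeta=1$. This proves (\ref{sign}).

\section{Amplifying with small nodes.}\label{static}

A node with constant input $v$ is in equilibrium when, with $\phi=f-\frac12$,
\[
s_x+r\phi(s_x)=s_y-r\phi(s_y),\qquad Dv=s_y-(r-D)\phi(s_x)-D\phi(s_y).
\]
The first equation defines $s_x$ as an analytic function of $s_y\in\mathbb R$, with $|s_x|\le|s_y|$. Hence $f'(s_x)\ge f'(s_y)$, and
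\[
D\frac{dv}{ds_y}=\frac{1+D[f'(s_x)-f'(s_y)]+r(r-2D)f'(s_x)f'(s_y)}{1+rf'(s_x)}>0 .
\]
Since $Dv-s_y$ is bounded, the equilibrium output $u=h(v)$ is a bounded, odd, real analytic function on all of $\mathbb R$. The cubic computation above, made with a constant input, gives $h(v)=G_0v\,[1+\frac43c(0)v^2+\dots]$.

We apply Koenigs' linearization theorem \cite{milnor}. For an analytic germ with $h(0)=0$ and $|h'(0)|=|G_0|>1$, the iterates $h^m(G_0^{-m}\xi)$ converge uniformly near $0$ to an analytic function $\psi(\xi)$, with $\psi'(0)=1$ and $\psi(G_0\xi)=h(\psi(\xi))$. This equation extends $\psi$ analytically to $\mathbb R$, and gives
\[
\psi(\xi)=\xi+\psi_3\xi^3+\dots,\qquad \psi_3=\frac{4c(0)}{3(\lambda^2-1)}<0 .
\]
We shall also need the odd function
\begin{equation}\label{act}
S(\xi)=\frac2D\tanh\frac{D\psi(\xi)}2=\xi+S_3\xi^3+\dots,\qquad S_3=\psi_3-\frac{D^2}{12}<0 .
\end{equation}
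It satisfies $\Phi(0,\psi(\xi))=B\,S(\xi)$. It is bounded, nonconstant and analytic on $\mathbb R$, so it is not a polynomial on any interval.

Fix $\rho_1\le\rho/4$ so small that on $|\xi|\le\rho_1$ the convergence to $\psi$ is uniform, $\psi'>0$, and
\begin{equation}\label{two}
|\xi|/2\le|h^m(G_0^{-m}\xi)|\le2|\xi|\qquad\text{for all }m\ge0 .
\end{equation}
We set $a_0=\rho_1/4$, so that $|\psi^{-1}|\le\rho_1/2$ on $[-a_0,a_0]$. By Lemma \ref{fast}, a small node acts on a uniformly equicontinuous family as the map $h$, up to an arbitrarily small error. Applying this $m$ times gives the following rule.

\begin{lemma}\label{amp}
Suppose that a uniformly equicontinuous family has the form $G_0^{-m}(\xi+e)$, with $\|e\|\le\delta$ and $\|\xi\|\le\rho_1-\delta$. A cascade of $m$ sufficiently small nodes maps it uniformly to $\psi(\xi)+O(\delta)+o(1)$, where $o(1)$ tends to zero as $m\to\infty$.
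\end{lemma}

\noindent{\it Proof of Theorem \ref{no}.} Let $m$ be the number of nodes from the stimulated one to the last, inclusive. Put $\Lambda=\eta\lambda^m$, and let $\varepsilon$ be the supremum of the error. The nodes upstream of the stimulus remain at rest. Raise the stimulus slowly from $0$ to a level $b\le1$ with $\Lambda b\le\rho_1$. By Lemma \ref{fast} and a rescaling of time, the final output tends to $h^m(\eta b)$ as the ramp becomes slower. By (\ref{two}), its modulus lies between $\Lambda b/2$ and $2\Lambda b$.

If $\Lambda\ge\rho_1$, take $b=\rho_1/(2\Lambda)\le\frac12$. The target is zero, so $\varepsilon\ge\rho_1/4=a_0$. If $\Lambda<\rho_1$, the level $b=\frac12$ gives $\varepsilon\ge\Lambda/4$, and the level $b=1$ gives $\varepsilon\ge a_0-2\Lambda$. Hence $9\varepsilon\ge a_0$. \epf

\section{Extracting a clock from demographic noise.}\label{clock}

By a {\it limit} we mean a subsequential limit in law as $V\to\infty$, for locally uniform convergence of paths. Fix $T>0$, and put $\omega=\pi/T$ and $\gamma_*=\nu_*/\omega$. Let $\mathcal E$ be the space of continuous functions with $v(\tau+T)=-v(\tau)$.

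\subsection{The martingale representation.}

The exact process satisfies $dz_i=\gamma_i^{-1}[\Phi(z_i,v_i)-z_i]\,d\tau+dM_i$. The martingale $M_i$ has jumps $O(1/V)$. Its jump rates, divided by $V$, have bounded moments of every order, by Poisson domination. For deterministic kernels $W_j$ and $p\ge2$, Kunita's inequality \cite{applebaum} therefore reads
\begin{equation}\label{kunita}
\mathbb E\Big|\sum_j\int W_j\,dM_j\Big|^p\le C_p\Big(V^{-1}\sum_j\|W_j\|_{L^2}^2\Big)^{p/2}+C_pV^{1-p}\sum_j\|W_j\|_{L^p}^p .
\end{equation}
Let $Z_i(\tau)=\int_{-\infty}^\tau e^{-(\tau-s)/\gamma_i}dM_i(s)$. By (\ref{kunita}) and Doob's inequality, the supremum of $|Z_i|$ over a unit interval is $O(V^{-1/2})$ in every $L^p$. The difference $z_i-Z_i$ is an exponential average of $\Phi$, so it is Lipschitz and lies in the square.

It follows that any fixed number of consecutive nodes form a tight family, and that their limits are bounded solutions of (\ref{rate}). These bounds are uniform in the stimulus.

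\subsection{Beyond the linear noise approximation.}

\begin{lemma}\label{noise}
Let $\gamma_i=\gamma_*$ for all $i\ge2$, with no stimulus. There is $n=(1+o(1))\log V/(2\log g)$ with the following property. For all $\varepsilon,\delta>0$ there are $k$ and $\delta'>0$ such that, with probability at least $1-\varepsilon$, any limit $v$ of $u_{n-k}$ belongs to $\mathcal E$ and satisfies $\|v-a\cos(\omega\tau+\varphi)\|\le\delta a$ for some $a\in[\delta',\delta]$ and some $\varphi$.
\end{lemma}

\pf {\it Decomposition.} Write $L=L_{\gamma_*}$ and $u_0=0$. Variation of constants gives $u_i=Lu_{i-1}+\hat Z_i+R_i$, where
\[
\hat Z_i(\tau)=e_1^T\int_{-\infty}^\tau e^{(A-1)(\tau-s)/\gamma_i}dM_i(s),\qquad
R_i(\tau)=e_1^T\int_0^\infty e^{(A-1)s}\mathcal N(z_i,u_{i-1})(\tau-\gamma_is)\,ds ,
\]
with $D=0$ on the first node. The linear part of the solution is $U_i=\sum_{j\le i}L^{i-j}\hat Z_j$, and $u_i-U_i=\sum_{j\le i}L^{i-j}R_j$.

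Let $\|v\|_\theta=\sup_\tau e^{-\theta|\tau|}|v(\tau)|$. For some small $\theta_0>0$ and all $0\le\theta\le\theta_0$,
\begin{equation}\label{weights}
\|L^mv\|_\theta\le Cg^{3m/2}\|v\|_\theta,\qquad
\|R_i\|_{\theta}\le C\big(\|u_{i-1}\|_{\theta/3}+\|Z_i\|_{\theta/3}\big)^3 .
\end{equation}
For the first bound, choose $\theta_0$ so that $|G(\gamma_*s)|\le g^{3/2}$ on $\re s\ge-2\theta_0$. By Plancherel's theorem, the kernel of $L^m$ multiplied by $e^{2\theta_0\tau}$ has $L^2$ norm at most $Cg^{3m/2}$, and Cauchy-Schwarz concludes. For the second bound, apply (\ref{iss}) to $z_i-Z_i$, whose forcing is $O(|Z_i|+|u_{i-1}|)$, and use the cubic bound on $\mathcal N$.

{\it The linear part.} We have $U_i(\tau)=\sum_j\int W_{ij}(\tau-s)\,dM_j(s)$. The Fourier transform of $W_{ij}$ at frequency $\omega'$ has modulus comparable to $|G(i\gamma_*\omega')|^{i-j}/(1+|\omega'|)$. The gain has nondegenerate maxima at $\omega'=\pm\omega$, so Laplace's method gives
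\[
\|W_{ij}\|_{L^2}^2\asymp g^{2(i-j)}(1+i-j)^{-1/2},\qquad \|W_{ij}\|\le Cg^{i-j}.
\]
At the fixed point, the predictable bracket of $M_j$ grows at rate $2/(\gamma_j^2V)$ times the identity. Put
\[
\sigma_i^2=\sum_{j\le i}\frac{2\|W_{ij}\|_{L^2}^2}{\gamma_j^2V}\asymp\frac{g^{2i}}{V\sqrt i},
\]
and let $n$ be the first index with $\sigma_n\ge1$. It has the stated asymptotics, and $\sigma_{n-k}\le C(1+k)^{1/4}g^{-k}$.

By (\ref{kunita}), $U_i(\tau)$ is $O(\sigma_i)$ in every $L^p$, for $i\le n$. The same holds for its supremum over a unit interval, because $U_i=\hat Z_i+LU_{i-1}$ and $L$ has a bounded, exponentially decaying kernel. Fix $\theta\in(0,\theta_0]$ and put $\theta_k=3^{-k}\theta$. Markov's inequality, summed over unit intervals, shows that
\begin{equation}\label{good}
\|U_{n-k}\|_{\theta_k}+\|Z_{n-k}\|_{\theta_{k+1}}\le g^{-2k/3}
\end{equation}
fails with probability at most $C_p\theta^{-1}3^k(1+k)^{p/4}g^{-kp/3}$. For large $p$ this is summable in $k$.

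{\it The nonlinear error.} Suppose that (\ref{good}) holds for $k_0\le k<n$. We claim that in the same range
\begin{equation}\label{error}
\|u_{n-k}-U_{n-k}\|_{\theta_k}\le C_1g^{-2k}\le g^{-2k/3},
\end{equation}
provided $k_0\ge k_*$, where $C_1$ and $k_*$ do not depend on $\theta$. Argue by downward induction on $k$. If the claim holds for all larger indices, (\ref{weights}) gives $\|R_{n-l}\|_{\theta_l}\le Cg^{-2l}$ for every $l\ge k$. Since $\theta_l\le\theta_k$, the left side of (\ref{error}) is at most $C\sum_{l\ge k}g^{3(l-k)/2}g^{-2l}=C_1g^{-2k}$. We choose $k_*$ so that the second inequality holds for $k\ge k_*$.

{\it Passing to the limit.} The derivative of $LU_{n-k-1}$ has bounded second moments, so the processes $U_{n-k}$ are tight. Let $(u^k,U^k)_{k\ge0}$ be a joint limit of $(u_{n-k},U_{n-k})_{k\ge0}$. The moment bounds give $U^k=LU^{k+1}$. The spectral weight of the kernels concentrates at $\pm\omega$. Hence, for every test function $\chi$, the variance of $\int U_{n-k}(\chi''+\omega^2\chi)\,d\tau$ tends to zero. Thus
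\[
U^k=a_*g^{-k}\cos(\omega\tau+\varphi_k)
\]
for a random amplitude $a_*\ge0$, with $\mathbb Ea_*^2\le C$.

We now use the martingale central limit theorem \cite{jacod}: if the jumps of a sequence of martingales tend uniformly to zero, and their terminal predictable brackets tend in probability to a constant, then their terminal values are asymptotically Gaussian with that variance. The martingale defining $U_n(0)$ has jumps $O(g^n/V)=o(1)$. Its bracket is $\sigma_n^2+o(1)$ in $L^1$. Indeed, node $j$ carries a weight $O(j^{1/2}g^{-2j})$, and $z_j\to0$ in $L^1$ for fixed $j$, by (\ref{iss}). So $U^0(0)$ is Gaussian with variance at least $1$. Therefore $C_\varepsilon^{-1}\le a_*\le C_\varepsilon$ with probability at least $1-\varepsilon$, for a constant $C_\varepsilon$ independent of the subsequence. We work on this event.

The inequalities (\ref{error}) define closed sets of paths. So, for each $\theta$, they hold in the limit almost surely for all large $k$. By (\ref{weights}) we then have $u^k-U^k=\sum_{l\ge k}L^{l-k}R^l$, with $\|R^l\|_{\theta_l}\le C\|u^{l+1}\|_{\theta_{l+1}}^3$. Since $\|U^k\|\le C_\varepsilon g^{-k}$, the induction continues downward as long as $k\ge k_*$ and $C_\varepsilon g^{-k}\le g^{-2k/3}$. This range does not depend on $\theta$. Letting $\theta\to0$ along a sequence gives, in that range,
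\begin{equation}\label{sup}
\|u^k-U^k\|\le C_1g^{-2k}.
\end{equation}

{\it Exact antiperiodicity.} For large $k$ we now have $u^k=F_{\gamma_*}u^{k+1}$. Put $d^k=u^k+u^k(\cdot+T)$. Then $\|d^k\|\le2C_1g^{-2k}$, and Lemma \ref{small} gives $\|d^k-Ld^{k+1}\|\le Cg^{-4k/3}\|d^{k+1}\|$. Summing with (\ref{weights}), the finite number $Q_k=\sup_{l\ge k}g^{2l}\|d^l\|$ satisfies $Q_k\le Cg^{-4k/3}Q_k$. Hence $d^k=0$ for all $k$ beyond a deterministic threshold. By (\ref{sup}), the lemma holds with $k$ large and $\delta'=g^{-k}/C_\varepsilon$. \epf

\subsection{Fixing the amplitude.}

A {\it source} consists of the first $n-k$ nodes of Lemma \ref{noise}, followed by a cascade independent of $V$. Call $p\in\mathcal E$ {\it available} if the following holds for every $\varepsilon>0$ and all sufficiently large $m$. Some source has all its limit outputs within $\varepsilon\lambda^{-m}$ of a time shift of $\lambda^{-m}p$, in the norm $\|\cdot\|$, with probability at least $1-\varepsilon$. The shift may be random.

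Since $-p$ is a shift of $p$, we may replace $\lambda^{-m}$ by $G_0^{-m}$. Available functions form a closed set. If $p$ is available and $\|p\|<\rho_1$, then by Lemma \ref{amp} sources approximate $\psi(p)$ up to a shift, with arbitrarily small error and probability of failure.

\begin{lemma}\label{cos}
The function $\cos\omega\tau$ is available.
\end{lemma}

\pf Let $\nu_1>\nu_*$ solve $|G(i\nu_1)|=1$. For small $e>0$, choose $\nu=\nu_1+O(e)$ with $|G(i\nu)|=1+e$. We iterate the node with $\gamma=\nu/\omega$.

Write $v\in\mathcal E$ as $\re(ae^{i\omega\tau})+v^\perp$, where $v^\perp$ has no first harmonic. On the space of such $v^\perp$, the operator $L_{\nu_1/\omega}$ is compact. Its eigenvalues $G(ik\nu_1)$, with $|k|\ge3$, have modulus less than $1$. In an equivalent norm we therefore have $\|L_\gamma\|\le q<1$ on that space, for all small $e$. Put $\varrho=\|v^\perp\|/|a|$. For $\varrho\le1$, one node produces
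\[
a'=G(i\nu)a\,\big[1+c(\nu)|a|^2+O(\varrho|a|^2+|a|^4)\big],\qquad \|v'^\perp\|\le q\varrho|a|+C|a|^3 .
\]
By (\ref{sign}) we may set $a_e^2=-e/\re c(\nu_1)$ and $t=|a|/a_e$. As long as $t\le2$,
\[
\varrho'\le\tfrac{1+q}2\varrho+Ce,\qquad t'=t\,\big[1+e\,\big(1-t^2+O(\varrho+e)\big)\big].
\]
Apply Lemma \ref{noise} with $\delta$ so small that initially $t\le1$ and $\varrho\le e$. Then $\varrho=O(e)$ and $t\le2$ at every step. Moreover $t$ enters and remains in an interval $1+O(e)$. The number of steps needed depends only on $e$ and on the lower bound $\delta'$. The output is then $a_e[\cos(\omega\tau+\varphi)+O(e)]$. For large $m$, choose $e$ so that $a_e=\lambda^{-m}$. \epf

\section{Shaping a frequency comb.}\label{comb}

\subsection{Arbitrary gains and phases.}

In this subsection $k$ runs over the odd positive integers, and $\hat G(t)=G(it)/G_0$. The difficulty is that nodes can only be used with positive multiplicities. We overcome it by adding a positive distribution of nodes that has no net effect on the gains, in the spirit of the neutral distributions of \cite{korevaar}.

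\begin{lemma}\label{filter}
Given an odd $K$, complex numbers $(c_k)_{k\le K}$ and $\varepsilon>0$, there is a finite product $\Pi(k)=\prod_j\hat G(t_jk)$, with $t_j>0$, such that $|\Pi(k)-c_k|<\varepsilon$ for $k\le K$ and $|\Pi(k)|<\varepsilon$ for $k>K$.
\end{lemma}

\pf {\it A neutral measure.} Let
\[
\ell(t)=\log|\hat G(t)|=-\frac12\log\left(1+\frac{t^2(t^2-2\nu_*^2)}{(1+\omega_1^2)^2}\right).
\]
This function is positive and of order $t^2$ near $0$, changes sign once, and behaves as $-2\log t$ at infinity. So $\int_0^\infty\ell(t)t^{-b-1}dt$ tends to $+\infty$ as $b\uparrow2$ and to $-\infty$ as $b\downarrow0$. Choose $b\in(0,2)$ at which it vanishes. By scaling,
\begin{equation}\label{neutral}
\int_{t_0}^\infty\ell(tk)\,t^{-b-1}dt\le0\quad\text{for all }k\text{ and }t_0\ge0,\text{ with equality if }t_0=0 .
\end{equation}

{\it Signed measures.} The function $\ell_2=(t\,d/dt)^2\ell$ is rational and vanishes at infinity. Its poles are the four points $\pm\omega_1\pm i$. Suppose that a summable sequence $(b_k)$ satisfies $\sum_kb_k\ell_2(tk)=0$ for all $t>0$. The series is meromorphic in $t\ne0$, and each term has its poles on a different circle. Hence all $b_k$ vanish. By the Hahn-Banach theorem, the sequences $(\ell_2(tk))_k$ span a dense subspace of the sequences that tend to zero. Mollify in $\log t$ and integrate by parts twice. Since $t\ell_2'(t)$ is bounded, every sequence tending to zero is a uniform limit of sequences $\int\ell(tk)\chi(t)\,dt$, with $\chi\in C_c^\infty(0,\infty)$.

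{\it Positive measures.} Take any real $(y_k)_{k\le K}$, and put $y_k=\min(\ell(k),-\log3k)$ for $k>K$. The sequence $y_k-\ell(k)$ is finitely supported. Given a small $\delta$, choose $\chi$ so that $\ell(k)+\int\ell(tk)\chi(t)\,dt$ is within $\delta$ of $y_k$ for all $k$.

Add to $\chi$ the density $Ct^{-b-1}$ on an interval $[t_0,t_1]$ containing its support, with $C$ fixed so that the sum is nonnegative. Take $t_0$ small and $t_1$ large. By (\ref{neutral}), this raises the integral by at most $\delta\log3k$ for every $k$, and changes it by at most $\delta$ for $k\le K$. Next replace the resulting measure by finitely many atoms with rational weights. This costs at most $\delta\log 3k$, because $\ell(tk)$ is $O(\log3k)$ on $[t_0,t_1]$ and is uniformly Lipschitz in $\log t$. Multiplying by a large common denominator $N$ gives a product with
\[
\log|\Pi(k)|=N\,(y_k+O(\delta))\quad(k\le K),\qquad |\Pi(k)|\le\tfrac12\quad(k>K).
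\]
Call a product {\it admissible} if it satisfies the second condition.

{\it Phases.} Let $\Gamma$ be the closure, in $(\mathbb C^*)^d\simeq\mathbb R^d\times\mathbb T^d$, of the vectors $(\Pi(k))_{k\le K}$ of admissible products. It is a semigroup, and its projection positively spans $\mathbb R^d$ by the previous step.

It is in fact a group. Use additive notation, and lift to $\mathbb R^{2d}$. Given $\xi\in\Gamma$, choose $\xi_j\in\Gamma$ and $s_j\ge0$ so that $\xi+\sum s_j\xi_j$ has zero projection on $\mathbb R^d$. By simultaneous Diophantine approximation, there are arbitrarily large integers $N$ for which each $Ns_j$ is close to an integer $N_j$, and $N(\xi+\sum s_j\xi_j)$ is close to the period lattice. Then $(N-1)\xi+\sum N_j\xi_j\in\Gamma$ is close to $-\xi$.

For each $t>0$, the group $\Gamma$ contains $(\hat G(tk))_{k\le K}$, since this factor becomes admissible after multiplication by a high power of an admissible product. If $\Gamma$ were a proper subgroup, a nontrivial character would be trivial on it. Then $\re\sum_{k\le K}b_k\log\hat G(tk)$ would be constant in $t>0$, for some complex $b_k$ not all zero. Its derivative is a rational function with residue $-b_k/2$ at $t=(\omega_1+i)/k$, which is a contradiction. Thus $\Gamma=(\mathbb C^*)^d$.

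Finally, take a power of an admissible product that is smaller than $\varepsilon$ for $k>K$. Correct its values for $k\le K$ with another admissible product. \epf

At amplitude $\lambda^{-m}$, the fixed cascade with $\gamma_j=t_j/\omega$ acts linearly up to a relative error $O(\lambda^{-2m})$. It multiplies harmonic $k$ by $\Pi(k)$, times a fixed power of $G_0$. Consequently, {\it if a smooth $p$ is available, so is every trigonometric polynomial made of harmonics present in $p$.}

\subsection{Generating all the harmonics.}

\begin{lemma}\label{all}
Every $p\in\mathcal E$ is available.
\end{lemma}

\pf We show by induction on odd $K$ that all trigonometric polynomials $\xi\in\mathcal E$ with harmonics up to $K$ are available. The case $K=1$ follows from Lemmas \ref{cos} and \ref{filter}.

Take such a $\xi$ with $\|\xi\|<\rho_1$, and feed $v=\psi(\xi)$ to a node with large $\gamma$. By Lemma \ref{small} and oddness, the solution is antiperiodic. Since $|\dot z|\le C/\gamma$, it is $O(1/\gamma)$. Equation (\ref{rate}) gives
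\[
\gamma\dot w=\tanh\frac{Dv}2+O(\gamma^{-1}),\qquad \gamma\dot u=-u-\frac r4\,w\,\sech^2\frac{Dv}2+O(\gamma^{-2}).
\]
In particular $u=O(\gamma^{-2})$. Let $\partial^{-1}$ denote the antiperiodic primitive. Then $\gamma^2u\to-\kappa P(\xi)$ uniformly, where
\[
P(\xi)=\partial^{-1}\Big[\sech^2\frac{D\psi(\xi)}2\ \partial^{-1}S(\xi)\Big]
=\partial^{-2}\xi+S_3\,\partial^{-2}\xi^3-\frac{D^2}4\partial^{-1}\big(\xi^2\partial^{-1}\xi\big)+O(\|\xi\|^5).
\]
Choose $\gamma$ with $\kappa\gamma^{-2}=\lambda^{-m}$, and then a source that approximates $\psi(\xi)$ well enough. This shows that the smooth function $P(\xi)$ is available.

Each Fourier coefficient of $P(\xi)$ is analytic in the coefficients of $\xi$. Those of order at most $K$ do not vanish identically, because of the linear term. For $\xi=a_1\cos\omega\tau+a_2\cos K\omega\tau$, the coefficient of $a_1^2a_2$ in harmonic $K+2$ is a nonzero multiple of
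\[
S_3-\frac{D^2}{12}(K+2)\Big(2+\frac1K\Big)<0 .
\]
So for some $\xi$ all the harmonics $1,3,\dots,K+2$ are present in $P(\xi)$. Lemma \ref{filter} completes the induction. The lemma follows because trigonometric polynomials are dense in $\mathcal E$. \epf

\noindent{\it Proof of Theorem \ref{gen}.} We use the classical approximation of stationary laws by periodic ones \cite{partha}. Take $N$ independent copies of $\Xi$ on $[0,l]$, and taper each continuously to zero on its two end intervals of unit length. Concatenate them on $[0,T]$, with $T=Nl$, and extend the result to a function $p\in\mathcal E$. By the law of large numbers and the symmetry of $\Xi$, the average of each $\mathcal O$ over the shifts of $p$ tends to $\mathbb E\,\mathcal O(\Xi)$, as $N\to\infty$ and then $l\to\infty$.

Fix a realization of $p$ for which all these errors are below $\varepsilon/2$. By Lemma \ref{all}, $\psi^{-1}(p)$ is available. So some source approximates a shift of $p$, with error and probability of failure as small as we wish. Its limit outputs are stationary. The expectation of $\mathcal O$ therefore equals the expectation of its average over a period $2T$, and the theorem follows. \epf

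\subsection{The bandwidth at weak coupling.}

We justify the remark made in the main text on the case $\lambda<1$. Let $g$ denote the maximal gain. Choose $t_0>0$ and $\lambda'<1$ with $|G(it)|\le\lambda'$ for $t\le t_0$. Then choose $N$ with $\lambda'^Ng<1$. For all large $\varrho$, we have $g^N|G(i\varrho t)|<1$ when $t\ge t_0$. Thus $|G(it)|^N|G(i\varrho t)|<1$ for every $t>0$. Multiplying over the nodes shows that no cascade has linear gain at least $1$ at both $\omega$ and $\varrho\omega$.

\section{Programming linear operations.}\label{linear}

We now return to (\ref{range}), and fix any $T>0$. Call a family of signals $(y_I)_{I\in\mathcal I}$ {\it reachable} if the following holds for every $\varepsilon>0$. There are $c\in\mathbb R$ and $p\in\mathcal E$ with $|c|+\|p\|<\rho_1$, and a cascade that maps $\psi(cI+p)$ within $\varepsilon$ of $y_I$ for all $I$. Reachable families are closed under cascades and under uniform limits.

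Let $\mathcal T$ be a linear operator that maps $\mathcal I$ to a bounded, uniformly equicontinuous family. Call it {\it programmable} if $\psi(c\,\mathcal TI+q)$ is reachable for every real $c$ and every smooth $q\in\mathcal E$ with $\sup_I\|c\,\mathcal TI+q\|<\rho_1$. The term $q$ carries the part of the program that is needed further downstream. The identity is programmable. So are real multiples of programmable operators, and their uniform limits on $\mathcal I$.

\subsection{Filters and gates.}

\begin{lemma}\label{gates}
If $\mathcal T$ is programmable, so are $L_\gamma\mathcal T$ and $\mu\mathcal T$, for every $\gamma>0$ and every smooth positive $T$-periodic function $\mu$.
\end{lemma}

\pf The inverse of $L_\gamma$ is a differential operator with constant coefficients, so $L_\gamma^{-1}q$ is a smooth element of $\mathcal E$. Put $\xi=c\,\mathcal TI+L_\gamma^{-1}q$. For large $m$ the family $\psi(G_0^{-m}\xi)$ is reachable. One node of relative volume $\gamma$ maps it to $G_0^{-m}(L_\gamma\xi+o(1))$. By Lemma \ref{amp}, $\psi(L_\gamma\xi)=\psi(cL_\gamma\mathcal TI+q)$ is reachable.

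For the multiplication, apply Lemma \ref{fast} to the input $\psi(y+a\cos\theta)$. Let $\bar h(y,a)$ be the first component of the averaged equilibrium. It is smooth and odd in $y$. Put
\[
Q_0=\Big\langle\sech^2\frac{D\psi(a\cos\theta)}2\Big\rangle,\qquad
Q_1=\Big\langle\psi'(a\cos\theta)\sech^2\frac{D\psi(a\cos\theta)}2\Big\rangle .
\]
The averaged equations, linearized in $(z,y)$, are $u=-\frac r4Q_0w$ and $w=\frac{r-2D}4Q_0u+\frac D2Q_1y$. Hence
\[
\bar h(y,a)=G_0\,\hat\mu(a)\,y+O(y^3),\qquad \hat\mu(a)=\frac{Q_1}{Q_0}\cdot\frac{(1+\omega_1^2)Q_0^2}{1+\omega_1^2Q_0^2}.
\]
Here $Q_0=1-D^2a^2/8+O(a^4)$ and $Q_1/Q_0=1+\frac32\psi_3a^2+O(a^4)$. So $\hat\mu(0)=1$ and $\hat\mu''(0)<0$. Thus $\hat\mu$ maps some interval $(0,a_1)$, with $a_1<\rho_1/2$, diffeomorphically onto an interval $(1-\delta_0,1)$.

Suppose first that $\mu$ takes values in the latter interval, so that $\mu(\tau)=\hat\mu(a(\tau))$ with $a$ smooth and $T$-periodic. Put $\xi=c\,\mathcal TI+q/\mu$. If $\varpi$ is an odd multiple of $\omega$, then $a(\tau)\cos\varpi\tau\in\mathcal E$. So the family
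\[
\psi\big(G_0^{-m}\xi+a(\tau)\cos\varpi\tau\big)
\]
is reachable for large $m$ and every such $\varpi$. By Lemma \ref{fast}, so is $\bar h(G_0^{-m}\xi,a)=G_0^{1-m}(\mu\xi+o(1))$. Lemma \ref{amp} now gives $\psi(\mu\xi)=\psi(c\mu\mathcal TI+q)$. A general $\mu$ is a constant times an integer power of a function with values in $(1-\delta_0,1)$. \epf

\subsection{A shift register.}

\begin{lemma}\label{register}
For finitely many delays $\tau_l\ge0$ and continuous $T$-periodic functions $b_l$, the operator $\mathcal TI(\tau)=\sum_lb_l(\tau)I(\tau-\tau_l)$ is programmable.
\end{lemma}

\pf Consider the linear chain
\[
\gamma_j\dot z_j=(A-1)z_j+\mu_j(\tau)\,B\,e_1^Tz_{j-1},\qquad j=0,\dots,N,
\]
where $e_1^Tz_{-1}$ stands for $I$. Let its output be $L_{\gamma'}(\mu_{N+1}e_1^Tz_N)$. By Lemma \ref{gates}, this operator is programmable when the gates $\mu_j$ are smooth, positive and $T$-periodic. Each gate is followed by a filter with a bounded, exponentially decaying kernel. By approximation in $L^1[0,T]$, we may therefore use any bounded nonnegative $T$-periodic gates.

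Let $\gamma_j$ alternate between $\gamma$ and $\gamma/2$. Divide time into frames $[k\Delta,(k+1)\Delta)$, with $T/\Delta$ an integer, and fix $N>1+\max_l\tau_l/\Delta$. In the first half of each frame set $\mu_0=0$. In the second half set $\mu_0=1$ and $\mu_1=\dots=\mu_N=0$. As $\gamma\to0$,
\begin{equation}\label{sample}
z_0(k\Delta)=I(k\Delta)\,(1-A)^{-1}B+o(1),
\end{equation}
uniformly in $k$ and $I$.

Within a frame, put $\tilde z_j(s)=e^{(1-A)s/\gamma_j}z_j(k\Delta+s)$. This variable is constant while gate $j$ is closed. Divide the first half of the frame into slots of length $2\pi\gamma/\omega_1$. Opening only gate $j\ge1$ during a slot adds $\mathsf M\tilde z_{j-1}$ to $\tilde z_j$, where
\[
\mathsf M=\int\tilde\mu(s)\,e^{-As/\gamma_j}B\,e_1^Te^{As/\gamma_{j-1}}\,ds .
\]
Here $\tilde\mu$ is the gate multiplied by a known positive function, so it is an arbitrary bounded nonnegative function.

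We claim that every $2\times2$ matrix $\mathsf M$ occurs. We have $e^{At}=\cos\omega_1t+\omega_1^{-1}A\sin\omega_1t$. The pairs $B,AB$ and $e_1^T,e_1^TA$ are both bases. So a nonzero linear functional of the matrix in the integrand is a nontrivial combination of the four products of a sine or cosine of $\omega_1s/\gamma$ with a sine or cosine of $2\omega_1s/\gamma$. Such a combination is not identically zero and has mean zero on the slot, so it takes both signs. The convex cone of matrices $\mathsf M$ thus lies in no half-space, and the claim follows.

These elementary operations and their commutators give $\tilde z_j\mapsto\tilde z_j+\mathsf M\tilde z_i$ for any $i<j$. Hence every block lower triangular matrix with identity blocks on the diagonal is a product of elementary operations, whose number is bounded in terms of $N$ alone. For small $\gamma$ they all fit in half a frame. We can therefore arrange
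\[
z_j((k+1)\Delta)=e^{(A-1)\Delta/\gamma_j}z_j(k\Delta)+\sum_{i<j}\mathsf M_{ji}(k)\,z_i(k\Delta),\qquad 1\le j\le N,
\]
with arbitrary matrices $\mathsf M_{ji}(k)$ of period $T/\Delta$ in $k$. For $j<N$, choose the sum to be $z_{j-1}(k\Delta)$. For $j=N$, choose it to be $\sum_lb_l(k\Delta)\,z_{\lfloor\tau_l/\Delta\rfloor}(k\Delta)$. The exponential factor tends to zero with $\gamma$. By (\ref{sample}) and induction on $j$,
\[
e_1^Tz_N(k\Delta)=G_0\,\mathcal TI(k\Delta)+o(1),
\]
uniformly, as $\gamma\to0$ and then $\Delta\to0$.

Finally let $\mu_{N+1}$ equal $\Delta/\Delta'$ on each interval $[k\Delta,k\Delta+\Delta']$, and zero elsewhere. Take successively the limits $\Delta'\to0$, $\gamma\to0$ and $\Delta\to0$. The output becomes a Riemann sum that converges uniformly to $G_0L_{\gamma'}\mathcal TI$. As $\gamma'\to0$, this tends uniformly to $G_0^2\,\mathcal TI$. \epf

\section{Approximating a nonlinear response.}

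We can now prove Theorem \ref{main}. The pasts of the stimuli in $\mathcal I$ form a compact set. By the Stone-Weierstrass theorem and antisymmetrization, $\psi^{-1}(\mathcal F[I](\tau))$ is uniformly approximated by odd polynomials in finitely many samples $\mathbf I(\tau)=(I(\tau-\tau_l))_l$.

Consider the functions $S(b\cdot\mathbf I+q)+S(b\cdot\mathbf I-q)$, with $S$ as in (\ref{act}) and $\sum_l|b_l|+|q|<\rho_1$. Their derivatives in $b$ at $b=0$, of odd order $d$, are the monomials of degree $d$ multiplied by $2S^{(d)}(q)$. Since $S$ is not a polynomial, this factor is nonzero for some $|q|<\rho_1$. The closed span of these functions thus contains all odd polynomials. Changing $b$ into $-b$ changes their sign. It is therefore enough to show that $\psi(\Sigma)$ is reachable, for finite sums
\[
\Sigma=\sum_jc_j\big[S(b_j\cdot\mathbf I+q_j)+S(b_j\cdot\mathbf I-q_j)\big],\qquad c_j>0,\qquad \sup_I\|\Sigma\|<\rho_1 .
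\]

Let $m$ be large and even. Choose disjoint arcs in $(0,\pi)$ of lengths $2\pi c_j\lambda^{-m}$. Set $(b(\theta),q(\theta))=(b_j,q_j)$ on arc $j$, and zero elsewhere in $(0,\pi)$. Extend these functions by $b(\theta+\pi)=b(\theta)$ and $q(\theta+\pi)=-q(\theta)$. Mollify them, so that they change only on a set of measure $\lambda^{-2m}$. By Lemma \ref{register}, the family
\[
\psi\big(b(\varpi\tau)\cdot\mathbf I(\tau)+q(\varpi\tau)\big)
\]
is reachable for every odd multiple $\varpi$ of $\omega$. By Lemma \ref{fast}, so is the first component $u_*$ of the corresponding averaged equilibrium.

The input vanishes outside a set of angles of measure $O(\lambda^{-m})$. Hence $z_*=O(\lambda^{-m})$. Since $\Phi(0,\psi(\xi))=BS(\xi)$,
\[
(1-A)z_*=B\,\big\langle S(b\cdot\mathbf I+q)\big\rangle+O(\lambda^{-2m})=\lambda^{-m}B\,\Sigma+O(\lambda^{-2m}).
\]
Thus $u_*=G_0^{1-m}(\Sigma+o(1))$. By Lemma \ref{amp}, $\psi(\Sigma)$ is reachable, and therefore so is $\mathcal F[I]$.

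We have obtained $c$, $p$ and a cascade that maps $\psi(cI+p)$ within $\varepsilon/4$ of $\mathcal F[I]$, for all $I\in\mathcal I$. By continuity we may assume $c\ne0$. The cascade, the response $\mathcal F$ and the set $\mathcal I$ are invariant under time shifts. So the same bound holds with $p$ replaced by any of its shifts, and the random phase of the clock has no effect.

By Lemma \ref{all}, $p$ is available. Choose a small tolerance $\delta<\varepsilon$, and then a large $m$ of the parity for which $\eta=G_0^{-m}c$ lies in $(0,\varepsilon)$. Take the corresponding source, and let the stimulus hit the node that follows it. With probability at least $1-\delta$, the limit input of that node is $G_0^{-m}(cI+p(\cdot+\varphi)+e)$, with $\|e\|\le\delta$. These inputs have a common Lipschitz constant. Append the $m$ small nodes of Lemma \ref{amp}, and then the cascade. For $\delta$ small and $m$ large, the limit output on this event is within $\varepsilon/2$ of $\mathcal F[I]$. This defines the design.

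Finally, take any sequences $V\to\infty$ and $I_V\in\mathcal I$. Along a subsequence, $I_V\to I$ and $\mathcal F[I_V]\to\mathcal F[I]$ locally uniformly. Along a further subsequence, the last nodes of the chain converge in law to bounded solutions of (\ref{rate}) with stimulus $I$, by Appendix \ref{clock}. On the event above, Lemma \ref{small} identifies these solutions with the ones just constructed. The portmanteau theorem, applied to the closed event that the error on $[-\Theta,\Theta]$ is at least $\varepsilon$, gives the stated bound. \epf

\end{document}
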